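# Tracking Adaptive IPtrees with O(k log 1/ε) Stored Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification of IP addresses when memory is scarce and the benchmark is a changing $k$-leaf pruning of the address tree. The TrackIPTree algorithm of Venkataraman, Blum, Song, Sen and Spatscheck comes within a factor $1+O(\epsilon)$ of this benchmark using $O(\frac{k}{\epsilon^2}\log\frac k\epsilon)$ leaves. We give a randomized algorithm that achieves the same factor, on any sequence fixed in advance, while storing only $O(k\log\frac1\epsilon)$ prefixes. It also lowers the cost of each reconfiguration of the benchmark from $O(\frac{k}{\epsilon^3}\log\frac k\epsilon)$ mistakes to $O(\frac{k}{\epsilon^2}\log\frac k\epsilon)$, and to $O(kW/\epsilon)$ when addresses have $W\le1/\epsilon$ bits. In contrast, we show that algorithms with deterministic memory updates need $\Omega(k/\epsilon)$ bits, provided that $\epsilon$ is small, $k$ is at least logarithmic in $1/\epsilon$, and $W\ge\log_2(k/\epsilon)$.

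## 1 Introduction

Malicious hosts tend to occupy contiguous blocks of the IP address space, and these blocks move over time. Venkataraman et al. [18] cast the task of following them as a learning problem: predict almost as well as the best changing pruning of the address tree, in space comparable to the size of that pruning. Their space bound is nearly linear in the size of the pruning but quadratic in $1/\epsilon$, where $\epsilon$ is the tolerated relative excess in mistakes. In this paper, we show that a logarithmic dependence on $1/\epsilon$ suffices.

### 1.1 Background

Helmbold and Schapire [10] showed how to compete with the best fixed pruning of a known tree, using memory that grows with the data. TrackIPTree [18] bounds the memory by splitting a leaf after $1/\epsilon$ mistakes and discarding nodes with a paging rule. Suppose that a $k$-leaf benchmark makes $M$ mistakes, changes leaf labels $\Delta$ times, and is rebuilt $R$ times. Theorem 3.1 of [18] states that, with $\frac{10k}{\epsilon^2}\log\frac k\epsilon$ leaves, TrackIPTree makes at most

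$$(1+3\epsilon)M+\Big(\frac1\epsilon+3\Big)\Delta+\frac{10k}{\epsilon^3}\log\frac k\epsilon\,(R+1)$$

mistakes with probability at least $1-k^{-k/(2\epsilon^2)}$. We know of no published improvement to this space bound.

There is a natural barrier at $k/\epsilon$. A prefix can matter when it accounts for only an $\epsilon/k$ fraction of the mistakes. There may be $k/\epsilon$ such prefixes, and mistake counts do not distinguish the useful ones from noise. A smaller algorithm must therefore test prefixes a few at a time, on data that need not be stationary.

### 1.2 Contributions

We present an algorithm, SampleIPTree, that passes this barrier. It samples prefixes on which it errs, lets them influence its predictions at once, and keeps each one for as long as the mistakes it prevents cover a rent. Table 1 summarizes the guarantees.

| | Prefixes stored | Per label change | Per reconfiguration |
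|---|---|---|---|
| TrackIPTree [18] | $\frac k{\epsilon^2}\log\frac k\epsilon$ | $\frac1\epsilon$ | $\frac k{\epsilon^3}\log\frac k\epsilon$ |
| This paper, any $W$ | $k\log\frac1\epsilon$ | $\frac1\epsilon$ | $\frac k{\epsilon^2}\log\frac k\epsilon$ |
| This paper, $W\le\frac1\epsilon$ | $k\log\frac1\epsilon$ | $\frac1\epsilon$ | $\frac{kW}\epsilon$ |

Table 1: Space and additional mistakes, up to absolute constants, for a factor $1+O(\epsilon)$ on $M$. Addresses have $W$ bits.

The memory bound holds on every run and does not depend on the length of the sequence. The cost per label change is optimal up to a constant, and the cost per reconfiguration in the last row is within $O(W)$ of optimal. We also prove that the $k/\epsilon$ barrier is real for deterministic memory updates, under the conditions on $k$, $\epsilon$ and $W$ in Theorem 4.1. Sampling thus gives an exponential saving in the dependence on $\epsilon$.

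## 2 Definitions and Preliminaries

An *address* is a string in $\{0,1\}^W$. We write $v\preceq x$ if $v$ is a prefix of $x$, and $|v|$ for the length of $v$. In round $t$ the learner sees an address $x_t$, predicts, and then receives a label $y_t\in\{0,1\}$. The sequence $z=((x_t,y_t))_t$ is arbitrary, finite and fixed in advance.

An *IPtree* is a pruning of the full binary tree of prefixes, with a label on each leaf. It gives $x$ the label of the leaf that is a prefix of $x$. Following [18], an *adaptive $k$-IPtree* $T$ is a sequence of IPtrees $T_t$ with at most $k$ leaves each. Between rounds it may split leaves (labeling the new leaves freely), change leaf labels, or reconfigure itself completely. We write $M$, $\Delta$ and $R$ for its numbers of mistakes, label changes and reconfigurations on $z$. The reconfigurations divide time into $R+1$ *phases*. We let $v_t$ be the leaf of $T_t$ with $v_t\preceq x_t$.

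For a failure probability $\delta$, put $\ell=\ln(2/\delta)$ and $N=k(R+1)+\ell$. All constants in $O(\cdot)$ are absolute.

We use the following standard inequality. Let $\xi_i$ be adapted indicator variables with conditional means $p_i$, let $\omega_i\in[-1,1]$ be predictable, and fix $\alpha\in(0,1]$. With probability at least $1-\delta$,

$$\sum_i\omega_i(p_i-\xi_i)\le\alpha\sum_i|\omega_i|p_i+\ell/\alpha.\tag{1}$$

Indeed, $e^u\le1+u+u^2$ for $u\le1$ shows that $\exp(\alpha\sum\omega_i(p_i-\xi_i)-\alpha^2\sum|\omega_i|p_i)$ is a supermartingale, and Markov's inequality applies. Two special cases are $\sum\xi_i\le2\sum p_i+\ell$ and $\sum p_i\le2\sum\xi_i+4\ell$. We use only a constant number of such events, so the union bound is absorbed into the constants.

## 3 Algorithms and Analysis

SampleIPTree has two stages. A *base learner* with $O(k)$ prefixes makes a first prediction, which is within a constant factor of the benchmark. A *table* of sampled prefixes then decides whether to reverse that prediction. The base learner never sees the table.

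This plan raises four questions. (1) How is the first prediction made? (2) Which prefixes may correct it? (3) How is a sampled prefix evaluated? (4) How do we keep the table small without losing the useful prefixes? We take them in turn, and assemble the answers in Figure 1.

### 3.1 Subproblems of *SampleIPTree*

Let $H=3\lceil C/\epsilon\rceil$, where $C$ is a sufficiently large constant, and let $J=H/3$. We call the addresses *short* if $W\le1/\epsilon$, and *long* otherwise.

**Making a First Prediction** The base learner has an integer parameter $h$ and a set of *strides*. For short addresses, $h$ is a sufficiently large constant $h_0$ and the only stride is 1. For long addresses, $h=H\geq h_0$ and the strides are $1$ and $J$. Put $\theta=\lceil h^2\ln(kh)\rceil$.

For each stride $s$, the learner keeps a set $K_s$ of prefixes, initially just the root. Let $r_s(x)$ be the longest prefix of $x$ in $K_s$. There is a sleeping expert [7] for each pair $(s,w)$ such that $w$ is the longest common prefix of a nonempty subset of $K_s$. This gives at most $2|K_s|$ experts per stride. The expert is *awake* on $x$ if $w\preceq r_s(x)$.

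Expert $i$ has an integer weight $\pi_i$, initially 1, and a label counter $a_i\in\{0,\dots,h\}$, initially 0. Let $\bar a$ be the weighted mean of $a_i/h$ over the awake experts. The learner predicts 0 if $\bar a<1/h$, predicts 1 if $\bar a>1-1/h$, and otherwise predicts 1 with probability $\bar a$.

Given $y$, put $\mu_i=|a_i/h-y|$ and $\mu=|\bar a-y|$. The round is *active* if $\mu\ge1/h$. Only active rounds change the state, as follows.

- Each awake expert sets $\pi_i:=\lceil\pi_i(1+(\mu-\mu_i)/h)\rceil$, a rounded form of the update in [3]. It moves $a_i$ one step toward $hy$, unless it is already there.
- A *growth step* occurs with probability $\mu/\theta$. One is also forced in every $(h\theta)$-th active round. It adds to each $K_s$ the prefix of $x$ of length $|r_s(x)|+s$, if there is one.
- After $24k$ growth steps, the current *epoch* ends and the learner is reset.

The label counters and the resets are adapted from [18].

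**Choosing Candidate Prefixes** Let $p$ be the first prediction. The table tries to predict $y'=y\oplus p$. It works on a fixed forest, which is never stored, and each round selects one root-to-leaf path in it.

For short addresses, the forest consists of two copies of the address tree, with nodes $(p,v)$. The round's path consists of the nodes $(p,v)$ with $v\preceq x$. We set $D=W+1$.

For long addresses, there is a tree for each bit $p$ and each prefix $r$ whose length is a multiple of $J$. Its nodes are the triples $(p,r,v)$ with $r\preceq v$ and $|v|\le|r|+2J$. The round's path consists of the nodes $(p,r_J(x),v)$ with $v\preceq x$. We set $D=2J+1$.

In both cases a path has at most $D\le H$ nodes.

**Evaluating a Prefix** Each forest node $u$ has two *slots*, $(u,0)$ and $(u,1)$. Fix a linear order on all slots in which ancestors precede descendants and $(u,0)$ precedes $(u,1)$. A slot is either empty or holds a *record*, which consists of a *balance* $c$ and a *drawdown* $d\in\{0,\dots,H\}$.

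A one-bit *signal*, initially 0, travels down the path. A record in slot $(u,b)$ *fires* with probability $1-d/H$, and firing sets the signal to $b$. The slot's *gain* $g$ is the loss of its incoming signal minus the loss of the label $b$. When $g=1$ we say that the slot *wins*.

An empty slot that wins receives a record with probability $\eta=1/(DH)$. We call this a *birth*. The balance then tracks what the record has saved, up to a cap $B=2DH$. The drawdown performs gradient descent [22] on the firing probability, so a record falls silent soon after its label becomes wrong.

**Bounding the Size of the Table** Set

$$\kappa=12k,\qquad m=24\kappa,\qquad n_0=m\lceil\log_2(BH)\rceil,\qquad f(i)=2^{\lfloor i/m\rfloor}/H.$$

After every $\kappa$ rounds with $y'=1$, we collect rent in slot order. A record preceded by $i$ paying records owes $f(i)$. Since $f(n_0)\ge B$, at most $n_0$ records survive a collection. Between collections, the table is trimmed to its first $12n_0$ records.

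This schedule has two useful properties. First, rent is high only when many records pay a comparable amount, and they pay it out of mistakes they have prevented. Second, the conditions at a slot depend only on earlier slots. Sampling a prefix therefore cannot change the conditions under which it is tested.

```
SAMPLEIPTREE
Initialize: empty table, fresh base learner

Prediction Rule: given address x
  p := prediction of the base learner;  q := 0
  for each slot σ = (u,b) on the path, in order
      q[σ] := q
      if σ holds (c,d): with probability 1 − d/H, set q := b
  return p ⊕ q

Update Rule: given label y, let y' := y ⊕ p
  // Gains
  for each slot σ = (u,b) on the path
      g := [q[σ] ≠ y'] − [b ≠ y']
      if σ holds (c,d)
          if g = 1:             c := min(B, c + 1 − 1/H);  d := max(0, d − 1)
          if g = −1 and d < H:  c := c − 1;  d := d + 1
          if c ≤ 0: delete the record
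      else if g = 1: with probability η, create the record (1,0)
  // Trimming
  keep only the first 12·n0 records
  // Rent
  if this is the κ-th round with y' = 1 since the last collection
      i := 0
      for each record (c,d), in order
          if c > f(i):  c := c − f(i);  i := i + 1
          else delete the record
  update the base learner with (x,y)
```

Figure 1: The Complete SampleIPTree Algorithm

### 3.2 Analysis

We now state our main guarantee.

**Theorem 3.1** *Let $2\le k\le2^W$ and $0<\epsilon\le\frac12$. Put $W_\epsilon=W$ if $W\le1/\epsilon$, and $W_\epsilon=\frac1\epsilon\ln\frac k\epsilon$ otherwise. SampleIPTree always stores $O(k\log\frac1\epsilon)$ prefixes, with $O(\log\frac k\epsilon)$ further bits for each.*

*For every sequence $z$ fixed in advance and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every adaptive $k$-IPtree, the number of mistakes made by SampleIPTree is at most*

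$$(1+\epsilon)M+O\Big(\frac\Delta\epsilon\Big)+O\Big(\frac{W_\epsilon}\epsilon\Big(k(R+1)+\ln\frac2\delta\Big)\Big).$$

Thus each halving of $\epsilon$ costs only $O(k)$ more prefixes. The algorithm does not use $\delta$, so integrating the tail gives the same bound in expectation without the term $\ln\frac2\delta$. For example, on a sequence of known length $n\ge4kW^3$, the choice $\epsilon=\sqrt{kW/n}$ gives expected regret $O(\sqrt{kWn})$ against every fixed $k$-leaf tree, with $O(k\log n)$ prefixes.

Three points qualify the comparison with [18]. We store a prefix without its ancestors, so it takes $O(W)$ bits, like an input address. We do not match the explicit constant in front of $\Delta/\epsilon$. Finally, our confidence term is absorbed when $\delta\ge e^{-k}$, but at the much smaller failure probability stated in [18] it can exceed their additive term by a factor $O(W_\epsilon)$.

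The theorem follows from one lemma for each stage. To state the first, define a *forest benchmark*. In each round it marks every forest node as *inner*, *terminal* or *outside*, and labels the terminal nodes. At most $\kappa$ nodes are not outside. Each root-to-leaf path has one of two forms:

- It is entirely outside, and the benchmark predicts 0.
- It consists of zero or more inner nodes, one terminal node, and then outside nodes. The benchmark predicts the label of the terminal node.

Let $G$ count the changes of mark, with all nodes initially outside. Let $\Delta'$ count the label changes at nodes that remain terminal.

**Lemma 3.2** *Fix a sequence of paths and labels $y'_t$ with $P=\sum_ty'_t$, and a forest benchmark that makes $M'$ mistakes on it. With probability at least $1-\delta$, the final signal is wrong in at most $M'+O(P/H+H\Delta'+B(G+\ell))$ rounds.*

For a set of rounds $U$, let $P(U)$ and $M(U)$ count the mistakes in $U$ of the base learner and of $T$. The total number of mistakes of the base learner is $P$.

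**Lemma 3.3** *Fix $z$ and $T$. With probability at least $1-\delta$, we have $P=O(M+h\Delta+\theta N)$. For long addresses we also have*

$$P(U)\le M(U)+O(M/H+H\Delta+\theta N),$$

*where $U$ is the set of rounds with $v_t\preceq r_J(x_t)$ or $|v_t|>|r_J(x_t)|+2J$.*

The lemmas are proved in Appendices A and B.

**Proof of Theorem 3.1** The table has at most $12n_0=O(k\log\frac1\epsilon)$ records. A slot is identified by its prefix $v$ and $O(1)$ bits, and a balance is a multiple of $1/H$ in $(0,B]$. A round needs only the old table, its firing outcomes and the new table, which can be written in one ordered sweep. The base learner has $O(k)$ experts, whose weights have $O(\log(kh))$ bits by Appendix B. This proves the space bound.

Since $z$ is fixed, it suffices to treat the tree $T$ that minimizes the claimed bound. Condition on the coins of the base learner. This fixes the input to the table, and SampleIPTree errs exactly when the final signal does.

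*Short addresses.* Use a copy of $T_t$ in each of the two trees, with labels reversed in the copy $p=1$. Then $M'=M$, $G=O(k(R+1))$ and $\Delta'=O(\Delta+k(R+1))$. Here $\theta=O(\ln k)=O(W)$. The lemmas bound the number of mistakes by $M+O(M/H+H\Delta+WHN)$.

*Long addresses.* If $r$ is not an internal node of $T_t$, mark all of the tree $(p,r)$ outside. Otherwise, mark $(p,r,v)$ as follows:

- terminal with label $b\oplus p$, if $v$ is a leaf of $T_t$ with label $b$;
- terminal with label 0, if $v$ is internal in $T_t$ and $|v|=|r|+2J$;
- inner, if $v$ is any other internal node of $T_t$;
- outside, in all remaining cases.

Each prefix $v$ occurs in at most six forest nodes, so at most $12k=\kappa$ nodes are not outside. Within a phase, marks move only forward in the order outside, terminal, inner. Hence again $G=O(k(R+1))$ and $\Delta'=O(\Delta+k(R+1))$.

In rounds of $U$ this benchmark predicts 0, so it errs exactly when the base learner does. In other rounds it errs exactly when $T$ does. Thus $M'=M-M(U)+P(U)$. Since $B=O(\theta)$, the lemmas give the bound $M+O(M/H+H\Delta+\theta N)$.

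In both cases, a sufficiently large $C$ makes the term $O(M/H)$ at most $\epsilon M$. ∎

## 4 Lower Bounds

We now examine how far these guarantees could be improved.

**Mistakes** A standard argument shows that the additive terms $\Omega(\Delta/\epsilon)$ and $\Omega(k(R+1)/\epsilon)$ are needed even with unlimited memory. Let $\epsilon\le\frac18$, and present one address $n=\lfloor1/(8\epsilon^2)\rfloor$ times with fair random labels. Any learner expects $n/2$ mistakes. By Khintchine's inequality, the majority label expects at most $n/2-\sqrt{n/8}$. The learner therefore exceeds $1+\epsilon$ times this by $\Omega(1/\epsilon)$. The block can be repeated once for each label change, or once for each of $k$ leaves in each phase.

**Space** The next result shows that sampling cannot be avoided.

**Theorem 4.1** *Let $\epsilon\le\frac18$, $k\ge\max\{16,2\log_2\frac1\epsilon\}$ and $W\ge\log_2\frac k\epsilon$. Consider a learner with $\beta$ bits of memory that are updated deterministically. It may know the round number and may randomize its predictions. Suppose that, for some finite $C_0$, it expects at most $(1+\epsilon)M+C_0$ mistakes on every sequence, against every fixed IPtree with at most $k$ leaves. Then $\beta\ge\frac k{512\epsilon}-\log_2\frac k\epsilon$.*

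**Proof** Let $k'\ge8$ be the largest power of two not exceeding $k/2$. Let $n$ be the largest power of two not exceeding $k'/(8\epsilon)$. Then $n\ge k'$ and $k/(64\epsilon)<n\le k/\epsilon$. If the conclusion fails, then $2^{-\beta}/n\ge e^{-n/8}$.

Choose one address under each prefix of length $\log_2n$. A *pass* presents these addresses in order, with some labeling in $\{0,1\}^n$. From any memory state, the expected number of mistakes in a pass averages $n/2$ over all labelings. By Markov's inequality, it is at least $n/2-1$ for at least a $1/n$ fraction of them. Among these labelings, a set of density at least $2^{-\beta}/n$ in $\{0,1\}^n$ leads to a single final state.

Repeating from that state gives sets $\mathcal A_1,\dots,\mathcal A_j$, each of density at least $e^{-n/8}$. Every choice of one labeling from each set causes at least $j(n/2-1)$ expected mistakes.

Let $\rho_i$ be the mean Hamming distance from a uniform labeling to $\mathcal A_i$. The bounded differences inequality [12] says that a 1-Lipschitz function on $\{0,1\}^n$ falls at least $\rho$ below its mean with probability at most $e^{-2\rho^2/n}$. Hence $e^{-n/8}\le e^{-2\rho_i^2/n}$, so $\rho_i\le n/4$. Some labeling $u$ therefore has total distance at most $jn/4$ to the sets. In pass $i$, use a member of $\mathcal A_i$ nearest to $u$.

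The addresses fall into $n/k'$ subtrees with $k'$ addresses each. In one of them, the labels disagree with $u$ at most $jk'/4$ times. Take the IPtree that follows $u$ on this subtree and uses the better constant label elsewhere. It has $k'+\log_2(n/k')\le k$ leaves, and $M\le j(n/2-k'/4)$. The learner exceeds $(1+\epsilon)M$ by at least $j(k'/4-1-\epsilon n/2)\ge jk'/16$. For large $j$ this is more than $C_0$. ∎

For the smallest permitted $k$ and $W$, SampleIPTree uses $O(\log^3\frac1\epsilon)$ bits as $\epsilon\to0$, while deterministic updates require $\Omega(\frac1\epsilon\log\frac1\epsilon)$.

## 5 Other Related Work

Adaptive IPtrees were later used to locate regions whose behavior has changed [19]. Algorithms for tracking large classes of experts [9] and switching graph labelings [11] handle changing targets efficiently, and self-bounded context trees [5] grow only with the number of mistakes. In these algorithms, memory depends on the underlying structure or on the sequence.

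Srinivas et al. [16] initiated the study of the experts problem with bounded memory. Following Peng and Zhang [15], Peng and Rubinstein [14] obtained the nearly optimal regret $\tilde O(\sqrt{En/\beta})$ for $E$ experts, $n$ rounds and space $\beta$. Sliding-window versions appear in [2]. Applied to the $2^{\Theta(k)}$ prunings, such bounds are exponential in $k$, and [14] asks whether structured classes allow better tradeoffs. Our analysis borrows a central idea from [15]: make eviction depend only on an earlier part of the pool, and classify rounds by what would happen to an expert sampled in them. Lower bounds in the spirit of Theorem 4.1, for unstructured experts, appear in [15, 20].

Our records descend from counting samples and sample-and-hold [6, 8], including the version for signed updates [4]. Charging all stored items is the idea behind the Misra–Gries summary [13] and Landlord caching [21]. Prices that are exponential in the load are familiar from online routing [1]. Successive corrections on subsets of the domain are used in multi-group learning [17].

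## 6 Conclusion

We have shown that, on sequences fixed in advance, $O(k\log\frac1\epsilon)$ stored prefixes suffice to track an adaptive $k$-IPtree within a factor $1+\epsilon$, and that deterministic updates cannot in general achieve this. Our results are theoretical, and we have not optimized the constants. It remains open whether $O(k)$ prefixes suffice, and whether a reconfiguration can cost $O(k/\epsilon)$ mistakes in this much space.

## A Proof of Lemma 3.2

Put $Z=P/H+B(G+\ell)$. We use $H\ge32$ and $D\le H$. A slot inherits the mark of its node.

For a slot and a round, let $g$ be the gain, taken to be 0 off the path. Let $\lambda$ be the firing probability, taken to be 0 for an empty slot, and let $F$ indicate firing. The signal starts out wrong in $P$ rounds, and passing a slot lowers its loss by exactly $Fg$.

### A.1 A Single Slot

For a record, put $\phi=d(d-1)/(2H)$. Then $0\le\phi\le H/2$ and $-H\le\phi-d\le0$. Let $\tilde g=0$ if $g=-1$ and $d=H$, and let $\tilde g=g$ otherwise. Writing $\partial$ for the change in the gain step, the cases with $g\ne0$ are as follows.

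| Case | $\lambda g$ | $\partial c$ | $\partial d$ | $\partial\phi$ |
|---|---|---|---|---|
| $g=1,\ d=0$ | $1$ | $\le1-1/H$ | $0$ | $0$ |
| $g=1,\ d\ge1$ | $1-d/H$ | $\le1-1/H$ | $-1$ | $-(d-1)/H$ |
| $g=-1,\ d<H$ | $-1+d/H$ | $-1$ | $1$ | $d/H$ |
| $g=-1,\ d=H$ | $0$ | $0$ | $0$ | $0$ |

With $g^+=\max(g,0)$, every case satisfies

$$\lambda g\ge\partial(c+\phi),\qquad\lambda g\ge\partial(\phi-d)-\frac{g^+}H,\qquad(1-\lambda)g\le\frac{g^+}H-\partial\phi,\qquad\tilde g\ge\max(g,-\partial d).$$

The quantity $c+\phi$ equals 1 at birth, falls by each rent payment, and always exceeds $-1$. Summing over an interval of rounds in which the slot has $a$ births and $w$ wins gives four facts.

- **(F1)** $\sum\lambda g\ge(\text{rent paid})-2a$, less a further $2B$ if the slot is occupied at the start.
- **(F2)** $\sum\lambda g\ge-2a$, less a further $H+w/H$ if the slot is occupied at the start.
- **(F3)** If one record occupies the slot throughout, then $\sum(1-\lambda)g\le w/H+H$. The term $H$ can be dropped if the interval starts just after the record's birth.
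- **(F4)** Over any part of one record's life, $\sum\tilde g\ge-H$.

### A.2 Counting Wins and Births

Let $X$ and $A$ be the total numbers of wins and births at all slots. Then $A\le X$, and (1) gives $A\le2\eta X+\ell$. By (F1), $\sum\lambda g\ge-2A$ over all slots and rounds, so $\sum\lambda|g|\le2X+2A\le4X$. For any fixed weights $\omega\in[0,1]$ on slot–round pairs, (1) with $\alpha=\eta$ therefore gives

$$\sum\omega Fg\ge\sum\omega\lambda g-4\eta X-\ell/\eta.\tag{2}$$

We use (2) for four choices of weights.

Number the slots along each path, starting from 1, so that all positions are at most $2D$. A slot can win only if its incoming signal is wrong. The number of wins at position $i$ is thus at most $P-\sum Fg$, where the sum is over all rounds and all positions below $i$. Sum this over $i$, and apply (2) and (F1) with weight $1-i/(2D)$ at position $i$. We obtain

$$X\le2D(P+2A+4\eta X+\ell/\eta)\le2D(P+8\eta X+3\ell/\eta).$$

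Since $16D\eta\le\frac12$, we have $X\le4D(P+3\ell/\eta)$. Consequently, $A$ and the error terms in (2) are $O(Z)$.

Next let $Y$ be the number of wins at slots while they are terminal. The wins at terminal slots $(u,0)$ number at most $P-\sum Fg$, where the sum is over inner slots. For terminal slots $(u,1)$, the same holds with the terminal slots $(u,0)$ added to the sum. Each sum splits into $O(G)$ time intervals at single slots. By (2) and (F1),

$$Y\le2P+O(Z),\qquad\text{so}\qquad Y/H=O(Z).\tag{3}$$

### A.3 Rent and Trimming

The *price* at a slot in a collection is $f(i)$, where $i$ is the number of earlier records that pay. It is defined even if the slot is empty. Let $\Lambda$ be the sum of the prices at terminal slots over all collections. Let $\Pi$ be the total rent paid at outside slots.

Suppose that $n$ records survive a collection, so that every price is at most $f(n)$. If $n<2m$, then $f(n)\le2/H$. Otherwise, each of the last $2m$ survivors pays at least $f(n)/4$. At least $m$ of them are outside, since at most $2\kappa\le m$ slots are not. There are at most $P/\kappa$ collections and at most $2\kappa$ terminal slots in each. Hence

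$$\Lambda\le2\kappa\Big(\frac{2P}{\kappa H}+\frac{4\Pi}m\Big)=\frac{4P}H+\frac\Pi3.\tag{4}$$

The collections divide time into at most $P+1$ *periods*, which are determined by the input. A period *overflows* if the table reaches $12n_0$ records in it. Let $Q$ count these periods.

A period starts with at most $n_0$ records and has at most $\kappa$ rounds with $y'=1$. Slots with label 1 win only in those rounds. They therefore have at most $\kappa D$ wins, and some number $a_1\le\kappa D$ of births.

Slots with label 0 win only when $y'=0$ and some record has changed the signal from 0 to 1. That record's drawdown then increases. Consider the sum of $H-d$ over the records with label 1. It starts at no more than $n_0H$ and increases by at most $\kappa D+Ha_1$ in total. So at most $(2n_0+a_1)H$ rounds have a win at a slot with label 0. In particular, every period has at most $2n_0B$ rounds with any win.

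Condition on the history before the period. The probability that $a_1\ge n_0$ is at most $(e\kappa D\eta/n_0)^{n_0}\le e^{-n_0}$. If $a_1<n_0$, slots with label 0 make at most $3n_0/\eta$ birth attempts. The first $3n_0/\eta$ such attempts produce $10n_0$ births with probability at most $(3e/10)^{10n_0}\le e^{-n_0}$. Thus the period overflows with conditional probability at most $2e^{-n_0}$, and

$$\mathbb E\,e^{n_0Q/2}\le(1+2e^{-n_0/2})^{P+1}.$$

Since $e^{-n_0/2}\le1/(BH)$, Markov's inequality gives, with probability at least $1-\delta$,

$$n_0BQ=O(Z).\tag{5}$$

### A.4 Regret at a Terminal Slot

A *stretch* is a slot $(u,b)$ together with a maximal time interval in which $u$ is terminal. There are at most $2G$ stretches. A round of the stretch is *on* if the benchmark's label at $u$ is $b$, and *off* otherwise. For one stretch, let $Y_0$, $A_0$, $\Delta_0$ and $\Lambda_0$ be its wins, births, label changes and total price.

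Give every slot its own independent coins for each round. By induction along the slot order, the coins of earlier slots determine all of this slot's gains and prices, and the rounds in which a record here would be trimmed. Fix those coins.

For a winning round $t$ of the stretch, let *trial $t$* be the hypothetical life of a record born here in round $t$. This life is now completely determined. Call the trial *bad* if it is deleted within the stretch without its balance having reached $B$, and *good* otherwise.

The *expenses* of a trial that is deleted within the stretch are $1/H$ per win, all prices it is asked to pay, and its remaining balance if it is trimmed. Trials with disjoint lives have total expenses at most

$$\Gamma_0=Y_0/H+\Lambda_0+\Phi_0.$$

Here $\Phi_0$ adds, for each overflowing period that meets the stretch, $B$ plus the stretch's wins in that period. To see this, note that trimming occurs only in overflowing periods. At most one of the trials trimmed in a period was born before it, and the balance of any other is at most its number of wins.

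At most $2\kappa Q+2G$ pairs of a stretch and an overflowing period intersect. Each period has at most $4n_0B$ wins at terminal slots. By (3), (4) and (5), the sum over all stretches satisfies

$$\sum\Gamma_0\le\Pi/3+O(Z).\tag{6}$$

Call a round an *opportunity* if the slot is empty, it wins, and the trial is good. Let $V_0$ be the number of opportunities in the stretch.

**Claim A.1** *With probability at least $1-\delta$, $\sum V_0\le2\sum\Gamma_0+O(Z)$.*

**Proof** Suppose that a good trial is deleted within the stretch. After the last moment at which its balance equals $B$, the cap has no effect. By (F4), its expenses are then at least $B-H\ge1/\eta$. Actual records have disjoint lives, and at most one outlasts the stretch. So at most $1+\eta\Gamma_0$ opportunities lead to a birth.

Now reveal the coins slot by slot, taking each slot's birth coins in time order. Whether a round is an opportunity is known before its birth coin is revealed. Inequality (1) gives $\eta\sum V_0\le2\sum(1+\eta\Gamma_0)+4\ell$, which is the claim. ∎

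**Claim A.2** *In every stretch,*

$$\sum_{\rm on}(1-\lambda)g\le V_0+\Gamma_0+O\big(A_0+Y_0/H+H(1+\Delta_0)\big).$$

**Proof** We first show that lives are nested. Suppose that an actual record $(c,d)$ is born while an earlier trial $(c',d')$ is alive. Balances are positive multiples of $1/H$ and the round is a win, so just after the gain step we have $c'\ge1=c$ and $d'\ge0=d$. Both inequalities are preserved from then on. Indeed, the two face the same gains, prices and trimming, and any loss that the record skips is also skipped by the trial. The record is therefore deleted no later than the trial.

Scan the stretch from left to right. A record present at the start contributes at most $1/H$ per win and $H$ per run of on rounds, by (F3). After its deletion, we maintain the invariant that the slot is empty at the start of the current round $t$. There are three cases.

*A record is born in round $t$.* Skip to the end of its life or of the stretch. Round $t$ contributes at most 1. By (F3), the remaining rounds contribute at most $1/H$ per win and $H$ per label change.

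*No record is born, and $t$ is a winning on round with a bad trial.* Skip to the end of the trial's life. By nesting, the slot is then empty. Let this interval contain $w$ wins, $a$ actual births and $j$ label changes.

Count the trial's birth as $\tilde g=1$. Since the trial is deleted without reaching the cap, its total $\sum\tilde g$ is at most its expenses. The interval has at most $j$ runs of off rounds, so (F4) gives

$$\sum_{\rm on}g\le\sum_{\rm on}\tilde g\le(\text{expenses})+Hj.$$

Next apply (F2) to the actual slot on each run of on rounds. The first run starts with the slot empty, so

$$-\sum_{\rm on}\lambda g\le2a+w/H+Hj.$$

*Otherwise.* Advance one round. It contributes at most 1 if it is an opportunity, and at most 0 if it is not.

The skipped intervals are disjoint, so the expenses total at most $\Gamma_0$. Adding the contributions proves the claim. ∎

### A.5 Putting the Bounds Together

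Let $L$ be the number of rounds in which the final signal is wrong. If the path has a terminal node $u$ with label $b$, the loss of the signal leaving $(u,b)$ exceeds the benchmark's loss by $(1-F)g$. Each later slot subtracts its own $Fg$. If the path is entirely outside, the signal starts with the benchmark's prediction. Therefore

$$L-M'=\sum_{\text{terminal, on}}(1-F)g\;-\sum_{\text{terminal }(u,1),\text{ off}}Fg\;-\sum_{\text{outside}}Fg.$$

By (2), we may replace $F$ by $\lambda$ at a cost of $O(Z)$. We then bound the three terms.

- By Claims A.1 and A.2, the first is at most $3\sum\Gamma_0+O(Z+H\Delta')$. By (6), this is at most $\Pi+O(Z+H\Delta')$.
- By (F2) on each run of off rounds, the second is at most $2A+Y/H+H(G+\Delta')=O(Z+H\Delta')$.
- By (F1), the third is at most $-\Pi+2A+O(BG)=-\Pi+O(Z)$. Here we use that a maximal interval in which a slot is outside starts either with an empty table or at a change of mark.

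The two occurrences of $\Pi$ cancel, and $L\le M'+O(Z+H\Delta')$. ∎

## B Proof of Lemma 3.3

For a set of rounds $U'$, let $S(U')$ be the sum of $\mu$ over its active rounds, and let $S$ be the total. The base learner is correct in inactive rounds. In an active round it errs with probability at most $\mu/(1-1/h)$.

There are at most $hS$ active rounds, so at most $S/\theta$ growth steps are forced. By (1), the total number $I$ of growth steps satisfies

$$I\le3S/\theta+\ell.\tag{7}$$

**Weights** Since $\mu$ is the weighted mean of the $\mu_i$, the update preserves the total weight before rounding. Rounding and new experts add $O(k)$ per active round. An epoch has at most $24kh\theta$ active rounds. Hence $0\le\ln\pi_i\le O(\ln(kh))$ at all times.

We have $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$, and $(\mu-\mu_i)^2\le\mu+\mu_i$. Over any interval of an expert's life, summing over the active rounds in which it is awake therefore gives

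$$\Big(1-\frac1h\Big)\sum\mu\le\Big(1+\frac1h\Big)\sum\mu_i+O(h\ln(kh)).\tag{8}$$

**Labels** Compare an expert with the constant label 0, using the potential $a_i(a_i+1)/(2h)\in[0,h]$. When $y=0$, the potential falls by exactly $\mu_i$. When $y=1$, the sum of $\mu_i$ and the rise in potential is at most $1+1/h$. The label 1 is symmetric. So over any interval, $\sum\mu_i$ is at most $h$ plus $1+1/h$ times the number of mistakes of either constant label.

**Leaves That Have Been Reached** For a stride $s$, let $U_s=\{t:v_t\preceq r_s(x_t)\}$. For a leaf $v$ of $T_t$, let $w(v)$ be the longest common prefix of the members of $K_s$ that extend $v$, if there are any. The expert $(s,w(v))$ is awake exactly when $v_t=v$ and $t\in U_s$.

Consider the maximal intervals within an epoch in which a given $v$ is a leaf and $w(v)$ is defined and constant. Such an interval starts either when $v$ becomes a leaf or after a growth step. The first happens at most $2k(R+1)$ times in all. A growth step starts at most one further interval: the added prefix lies under at most one leaf, and after a reset $w(v)$ is defined only for the root.

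On each interval, apply (8), and apply the label bound between consecutive label changes. Using (7), we get

$$S(U_s)\le(1+O(1/h))M(U_s)+O(S/h+h\Delta+\theta N/h).\tag{9}$$

**The Total Loss** The boundaries of epochs and phases divide time into at most $I/(24k)+R+1$ segments. Within a segment, both $T_t$ and the sets $K_s$ only grow. A growth step in a round outside $U_1$ adds a new node of $T_t$ to $K_1$. This happens at most $2k$ times per segment. By (1) and (7),

$$S-S(U_1)\le4k\theta\Big(\frac I{24k}+R+1\Big)+4\theta\ell\le\frac S2+O(\theta N).$$

Add (9) with $s=1$, choosing $h_0$ so that its term $O(S/h)$ is at most $S/4$. This gives

$$S=O(M+h\Delta+\theta N).\tag{10}$$

By (1), $P=O(S+\ell)$, which proves the first assertion.

**Distant Leaves** Now let the addresses be long, so that $h=H=3J$. Let $U_{\rm far}$ be the set of rounds with $|v_t|>|r_J(x_t)|+2J$. A growth step in such a round adds to $K_J$ a prefix $r'$ of length $|r_J(x_t)|+J$. The $J$ prefixes of $v_t$ with lengths $|r'|,\dots,|r'|+J-1$ are internal nodes of $T_t$. Each of them determines $r'$, so different growth steps in a segment give disjoint sets of nodes. There are thus at most $k/J$ such steps per segment. By (1) and (7),

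$$S(U_{\rm far})\le\frac{2k\theta}J\Big(\frac I{24k}+R+1\Big)+4\theta\ell=O(S/H+\theta N).\tag{11}$$

Finally, $U=U_J\cup U_{\rm far}$, and membership in $U$ is known before the round's prediction is drawn. Inequality (1) with $\alpha=1/H$ gives $P(U)\le(1+O(1/H))S(U)+H\ell$. Combining this with (9) for $s=J$, (10) and (11) yields

$$P(U)\le M(U)+O(M/H+H\Delta+\theta N).\qquad∎$$
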